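# Gap-Dependent Misspecification in Linear MDPs: The Price of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

How much model error can a learner absorb if the error of each policy is at most $\rho$ times its suboptimality? Liu, Tajdini, Wagenmaker, and Wei (2024) located the critical ratio for $d$-dimensional linear bandits at $\rho\approx 1/\sqrt d$, and showed that linear MDPs with horizon $H$ tolerate $\rho\approx 1/(dH)$. Their assumption bounds the error summed over a whole episode, and returns lie in $[0,1]$, so one may hope that the bandit threshold holds at every horizon. We show that it does not.

When error is measured through linear value functions, as in their general definition, we construct MDPs with $\rho=\widetilde O(1/\sqrt{dH})$ on which every learner has linear regret. This is tight up to logarithmic factors when $H$ is polynomial in $d$. When error is measured in total variation, we obtain linear regret at $\rho=\widetilde O(d^{-1/2}H^{-1/3})$. The second lower bound holds even with a generative model, at most $d$ states per step, and an error that is proportional to the gap at every state-action pair. Both constructions store information in the step counter, which costs no feature dimensions.

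## 1 Introduction

A model used for decision making need not be equally accurate everywhere. Gap-dependent misspecification, introduced by Liu et al. (2023), allows the error at a decision to be $\rho$ times the suboptimality of that decision. If $\rho$ is small enough, $\sqrt T$ regret remains possible although the model is wrong. The main question is how small $\rho$ must be.

For linear bandits, Liu et al. (2024) proved that the threshold is $1/\sqrt d$ up to logarithms. They also extended the model to reinforcement learning, where the assumption reads
$$\mathbb E^\pi\Big[\sum_{h=1}^H\epsilon_h(s_h,a_h)\Big]\le\rho\,(V^\star-V^\pi)\qquad\text{for every policy }\pi .$$
Through a reduction to corruption-robust learning, they obtained $\widetilde O(\sqrt{d^3H^2T})$ regret in linear MDPs when $\rho\le\widetilde O(1/(dH))$. The same reduction loses a factor $\sqrt d$ in bandits, so it is natural to ask how far this condition can be relaxed.

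There is good reason to guess $1/\sqrt d$. The left side above already adds up the errors of all steps. Moreover, if every step has uniform error $\epsilon$, the optimal loss per episode is about $\sqrt d\cdot H\epsilon$ (Zanette et al., 2020). The total error is then amplified by $\sqrt d$ alone. To our knowledge, no earlier lower bound excludes the threshold $1/\sqrt d$ for all $H$.

We prove that the threshold decays polynomially in $H$. Our contributions are as follows.

1. In Section 5, we measure error through linear value functions and prove linear regret at $\rho=\widetilde O(1/\sqrt{dH})$. A routine adaptation of OLIVE (Jiang et al., 2017), included to certify tightness, shows that this is the threshold.
2. In Section 6, we measure error in total variation and prove linear regret at $\rho=\widetilde O(d^{-1/2}H^{-1/3})$. This holds under a stronger, pointwise assumption, and extends to learners with a generative model. In particular, no condition of the form $\rho\le1/\mathrm{poly}(d)$ suffices at all horizons. For this measure we do not determine the exact exponent of $H$, which lies between $1/3$ and $1/2$.

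Section 2 gives the setting, and Section 3 compares the two measures. Section 4 presents the device common to both constructions. Related work is in Appendix A, and the remaining proofs are in Appendices B–E.

## 2 Problem Setting and Preliminaries

An episodic MDP has disjoint finite layers of states $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, a start state $s_1$, transitions $P_h$, and mean rewards $r_h$. Rewards are nonnegative, and their sum from any state onward is at most $1$.

The learner interacts with an unknown MDP $\mathcal M^\star$ for $T$ episodes and plays a policy $\pi_t$ in episode $t$. We write
$$\Delta(\pi)=V^\star-V^\pi,\qquad \mathrm{gap}_h(s,a)=V^\star_h(s)-Q^\star_h(s,a),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta(\pi_t).$$
Values and expectations refer to $\mathcal M^\star$ unless stated otherwise.

The learner knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. A *reference model* is an MDP $\mathcal M_0$ on the same states and actions that is linear in the sense of Jin et al. (2020):
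$$P^0_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\qquad r^0_h(s,a)=\langle\phi(s,a),\theta_h\rangle,$$
with $\|\sum_{s'}|\mu_h(s')|\|_2\le\sqrt d$ and $\|\theta_h\|_2\le\sqrt d$. Let $\epsilon_h(s,a)$ be a measure of the discrepancy between $\mathcal M^\star$ and $\mathcal M_0$, to be specified in Section 3.

**Assumption 1** (Liu et al., 2024). There is a reference model such that $\mathbb E^\pi[\sum_h\epsilon_h(s_h,a_h)]\le\rho\,\Delta(\pi)$ for every policy $\pi$.

Since $\Delta(\pi)=\mathbb E^\pi[\sum_h\mathrm{gap}_h(s_h,a_h)]$, Assumption 1 follows from the *pointwise condition* that $\epsilon_h(s,a)\le\rho\,\mathrm{gap}_h(s,a)$ for all $h,s,a$.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\iota=\ln(2HT)$. The letter $C$ denotes a sufficiently large universal constant. In the lower bounds,
$$\mathcal A=[N],\qquad N=8HT,\qquad\Lambda=16\lceil6\ln N\rceil=O(\iota),$$
and one action $a^\star$ is secret.

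**Designs.** For every integer $m\ge\Lambda$, there are nonempty sets $S_1,\dots,S_N\subseteq[m]$ whose uniform distributions $u_1,\dots,u_N$ satisfy
$$u_a(S_b)\le\sqrt{\Lambda/m}\qquad\text{for all }a\ne b. \tag{1}$$
This is a standard fact, proved in Lemma E.1. Each construction uses two designs:

- $(S_a,u_a)$ on $[m]$, with overlap bound $\beta=\sqrt{\Lambda/m}$, where $m$ is chosen later;
- $(S'_a,u'_a)$ on $[m']$, with overlap bound $\beta'=\sqrt{\Lambda/m'}$, where $m'=\lfloor d/2\rfloor$.

We abbreviate $S_\star=S_{a^\star}$ and $S'_\star=S'_{a^\star}$.

## 3 Two Measures of Misspecification

Liu et al. (2024) measure the discrepancy in two ways. Their assumption for linear MDPs uses the **total variation measure**
$$\epsilon^{\rm tv}_h(s,a)=|r_h(s,a)-r^0_h(s,a)|+\|P_h(\cdot\mid s,a)-P^0_h(\cdot\mid s,a)\|_{\rm TV}.$$
We include a reward term for generality. It vanishes in our constructions.

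The definition in their general reduction compares the two models only on a function class. Let $\mathcal F_h$ be the linear functions of $\phi$ that map $\mathcal S_h\times\mathcal A$ into $[0,1]$, and let $\mathcal F_{H+1}=\{0\}$. The **value measure** is
$$\epsilon^{\rm val}_h(s,a)=\sup_{f\in\mathcal F_{h+1},\ \pi}\Big|r_h(s,a)-r^0_h(s,a)+\sum_{s'}(P_h-P^0_h)(s'\mid s,a)\,f(s',\pi(s'))\Big|.$$
We always have $\epsilon^{\rm val}\le\epsilon^{\rm tv}$. Upper bounds are therefore stronger under the value measure, and lower bounds are stronger under total variation.

**Table 1.** Thresholds for $\rho$, up to logarithmic factors, for $H$ polynomial in $d$.

| Setting | Sublinear regret below | Linear regret above |
|---|---|---|
| Linear bandits (Liu et al., 2024) | $d^{-1/2}$ | $d^{-1/2}$ |
| Linear MDPs (Liu et al., 2024) | $(dH)^{-1}$ | $d^{-1/2}$, from bandits |
| Linear MDPs, value measure | $(dH)^{-1/2}$ (Proposition 5.2) | $\mathbf{(dH)^{-1/2}}$ (Theorem 5.1) |
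| Linear MDPs, total variation | $(dH)^{-1/2}$ (Proposition 5.2) | $\mathbf{d^{-1/2}H^{-1/3}}$ (Theorem 6.1) |

Both lower bounds involve an integer depth $n\ge1$ such that
$$Cn^2\iota\le H^{1/n}\le\frac d{4n}. \tag{2}$$
If $H=\lceil d^b\rceil$ for a fixed $b>0$ and $T$ is polynomial in $d$, then (2) holds for large $d$ with the constant $n=\lfloor b\rfloor+1$. Larger values of $n$ cover superpolynomial horizons.

## 4 Using the Clock as Memory

A linear MDP has few perfectly distinguishable next-state distributions at each step, so it can carry little information forward. However, $\mu_h$ may change with $h$. The model can therefore record an outcome by postponing the next decision to a step that depends on that outcome.

To formalize this, take a directed graph on nodes $1,\dots,H_0$, where $H_0<H$ and every edge $u\to v$ has $u<v$. A *graph process* starts at node $1$. When action $a$ is played at node $v$, the process moves according to a distribution $G_v(\cdot\mid a)$ on the out-neighbors of $v$ and two terminal outcomes, $\mathsf{win}$ and $\mathsf{lose}$.

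Given probability vectors $\psi_v(a)\in\mathbb R^M$, we call the process *linear* if
$$G_v(\cdot\mid a)=\sum_{z=1}^M\psi_v(a)_z\,K_v(\cdot\mid z)$$
for some distributions $K_v(\cdot\mid z)$ on the same outcomes. Let $F_1=\{1\}$, and for $h\ge2$ let
$$F_h=\{v\ge h:\ u\to v\text{ for some }u<h\}.$$
The *width* of the graph is $w=\max_h|F_h|$.

The *scheduled MDP* of a graph process has, in layer $h$, the states $(h,x)$ with $x\in F_h\cup\{\mathsf{win},\mathsf{lose}\}$.

- If $x\ne h$, the state is *waiting*. It moves to $(h+1,x)$ under every action.
- If $x=h$, it is a *decision state*. It moves to $(h+1,y)$ with $y\sim G_h(\cdot\mid a)$.

Since $F_H$ is empty, every episode ends at $(H,\mathsf{win})$ or $(H,\mathsf{lose})$. The former pays reward $1$, and all other rewards are $0$.

**Lemma 4.1.** *If $d\ge w+2+M$, the scheduled MDP of a linear graph process is a $d$-dimensional linear MDP. Its features depend only on the graph and on $\psi$.*

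*Proof.* Within each layer, give the waiting states distinct basis vectors among $e_1,\dots,e_{w+2}$. Give the decision state, of which there is at most one, the vector $\psi_h(a)$ placed in the next $M$ coordinates.

Let the coordinate of $\mu_h$ that belongs to $(h,x)$ be the point mass at $(h+1,x)$. Let coordinate $w+2+z$ be the law of $(h+1,y)$ for $y\sim K_h(\cdot\mid z)$. Set unused coordinates to zero. Let $\theta_H$ be the feature of $(H,\mathsf{win})$, and let $\theta_h=0$ for $h<H$.

These choices reproduce the transitions and rewards. Every feature is a probability vector, and every coordinate of $\mu_h$ has mass at most $1$, so the norm bounds hold. ∎

Each of nearly $H$ nodes thus has its own unknown kernel on the same $M$ coordinates. Our reference models have this form, with a reward only at the last step. They therefore also satisfy the Bellman completeness and all-policy realizability conditions in the general reduction of Liu et al. (2024).

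## 5 A Tight Lower Bound for the Value Measure

We first describe the idea for $n=1$. The first action $a$ draws a label from $u_a$, and the label selects one of about $H$ steps for a second decision. The second action $a'$ draws a label from $u'_{a'}$. In the reference model, the learner wins if the two labels lie in $S_\star$ and $S'_\star$. Playing $a^\star$ always wins, while two wrong actions win with probability at most $\beta\beta'\approx1/\sqrt{dH}$.

This small probability still reveals $a^\star$, so the true model must erase it. Erasing it at the second decision is too expensive. A policy that is right at the first decision and wrong at the second would then see error up to $\beta'\approx1/\sqrt d$.

Instead, a wrong *first* action places a hidden flag on a $\beta\beta'$ fraction of the episodes. Flagged episodes later behave in a way that exactly cancels the signal from unflagged ones.

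**The graph.** Let $m=\lfloor H^{1/n}/2\rfloor$. The nodes are the strings in $[m]^i$ for $0\le i\le n$. They form an $m$-ary tree, which we number in depth-first preorder. We write $vz$ for the child of $v$ with label $z$. A node is *good* if all its symbols lie in $S_\star$, and *bad* otherwise.

Set $\psi_v(a)=u_a$ at internal nodes and $\psi_v(a)=u'_a$ at leaves. Define
$$\eta_i=\beta'\beta^{\,n-i},\qquad 0\le i\le n .$$

**The null process** does not depend on $a^\star$.

- At the root, move to child $z\sim u_a$.
- At a node $v$ of depth $1\le i<n$, lose with probability $\eta_i$. Otherwise move to $vz$ with $z\sim u_a$.
- At a leaf, win with probability $\eta_n$, and lose otherwise.

**The reference process** agrees with the null process at the root and at bad nodes.

- At a good node $v$ of depth $1\le i<n$, draw $z\sim u_a$. If $z\notin S_\star$, move to $vz$. If $z\in S_\star$, lose with probability $\eta_{i+1}$, and move to $vz$ otherwise.
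- At a good leaf, draw $z\sim u'_a$. Win if $z\in S'_\star$, and lose otherwise.

**The true process** carries a flag, which is initially off. Without the flag it follows the reference process, with one exception. If $a\ne a^\star$ is played at the root and the label lies in $S_\star$, then the flag is turned on with probability $\eta_1$.

The flag can occur only at good nodes. There, a flagged episode behaves as follows.

- If $a=a^\star$, lose.
- If $a\ne a^\star$ and $v$ has depth $i<n$, then for each $z\in S_\star$, move to $vz$ and keep the flag with probability $(1-\eta_i)u_a(z)/\beta$. Lose with the remaining probability.
- If $a\ne a^\star$ and $v$ is a leaf, lose with probability $(1-\eta_n)u'_a(S'_\star)/\beta'$, and win otherwise.

These are valid probabilities by (1).

**Hiding the flag.** Schedule the processes as in Section 4, and let $J=8(HT)^2$. Replace each state $(h,v)$, where $h\ge2$ and $v$ is a node, by $2J$ copies with identical features. The copies are indexed by *tags* $(j,\sigma)\in[J]\times\{0,1\}$.

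Fix a secret string $\xi\in\{0,1\}^J$, and call a copy flagged if $\sigma\oplus\xi_j=1$. Every transition to such a state, including a waiting transition, draws a fresh uniform $j$ and sets $\sigma$ so as to encode the required flag.

The MDP $\mathcal M^\star$ follows the true process and preserves the flag while waiting. Its unreachable flagged copies of bad nodes act like unflagged copies. The MDP $\mathcal M_0$ follows the reference process from every copy and always moves to unflagged copies.

**Theorem 5.1.** *Suppose (2) holds. For every learner, there is an MDP satisfying Assumption 1 under the value measure with*
$$\rho\le\frac{(C\iota)^{(n+1)/2}}{\sqrt{dH}}$$
*on which $\mathbb E[\mathrm{Reg}_T]\ge T/4$.*

The proof is in Appendix B. The next statement, proved in Appendix D, shows that the bound cannot be improved by more than logarithmic factors when $n$ is constant.

**Proposition 5.2.** *There is a universal $c>0$ such that the following holds. If Assumption 1 holds under the value measure with $\rho\le c/\sqrt{dH\ln(2dHT)}$, then some learner has $\mathrm{Reg}_T=\widetilde O(\sqrt{d^3H^5T})$ with probability at least $1-\delta$.*

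Taking $n=\lfloor b\rfloor+1$ and $\delta=1/T$ gives the threshold.

**Corollary 5.3.** *Fix $b>0$ and $k>3+5b$, and let $H=\lceil d^b\rceil$ and $T=\lceil d^k\rceil$. There are constants $c',C'>0$, depending on $b$ and $k$, such that as $d\to\infty$, the minimax expected regret under the value measure is*
$$o(T)\quad\text{if }\ \rho\le\frac{c'}{\sqrt{dH\ln d}},\qquad\qquad\text{at least }T/4\quad\text{if }\ \rho\ge\frac{C'(\ln d)^{1+b/2}}{\sqrt{dH}}.$$

## 6 A Lower Bound for Total Variation

Under total variation, a flag is charged at every waiting step, so the preceding construction no longer works. We now erase the signal directly, at the decision where it appears.

To make this affordable, we spread the value over $L$ decisions. Erasing one decision's share then costs about $\beta'/L$ of the remaining value. We also arrange that a single wrong action forfeits half of the remaining value. The ratio of error to gap is thus about $\beta'/L$.

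The difficulty is to make a mistake nearly irreversible without knowing which action is correct. We do so by recording a random label of each action and requiring later actions to be consistent with it. A wrong action usually leaves a label outside $S_\star$, which makes $a^\star$ unavailable. The next label then also comes from a wrong action.

For $n=1$, surviving $L$ such attempts at recovery requires $\beta\approx1/L$, hence $m\approx L^2$ labels. Each decision takes $m$ steps to schedule, so $H\approx L^3$. For larger $n$, we store the labels in the digits of a counter.

**The graph.** Let
$$R=\Big\lfloor\big(H^{1/n}/(4n^2\Lambda)\big)^{1/3}\Big\rfloor,\qquad m=4n^2\Lambda R^2,\qquad L=R^n,$$
so that $\beta=1/(2nR)$.

Consider the alphabet $\{0\}\cup([R-1]\times[m])$, ordered with $0$ first and the pairs lexicographically. The symbol $0$ has *digit* $0$ and no label. The symbol $(r,z)$ has digit $r$ and label $z$. The nodes are the strings $v=(v_1,\dots,v_n)$ over this alphabet, in lexicographic order.

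Let $Z(v)$ be the set of labels in $v$. The *counter* $\ell(v)\in[L]$ is one plus the number whose base-$R$ digits are those of $v$, with $v_1$ most significant.

If $\ell(v)<L$, let $j$ be the last position whose digit $r$ is smaller than $R-1$. The out-neighbors of $v$ are
$$\mathrm{next}(v,z)=\big(v_1,\dots,v_{j-1},(r+1,z),0,\dots,0\big),\qquad z\in[m].$$
Each comes later than $v$ in the order and has counter $\ell(v)+1$.

An action $a$ is *admissible* at $v$ if $Z(v)\subseteq S_a$. A node is *good* if $a^\star$ is admissible there. The start node has no labels and is good.

**The dynamics.** Put $\gamma=(\ln N)/(L-1)$, and define
$$p_\ell=\tfrac12e^{-\gamma(\ell-1)}\ \ (\ell\in[L]),\qquad p_{L+1}=0,\qquad\lambda_\ell=\frac{p_\ell-p_{\ell+1}}{1-p_{\ell+1}}.$$
These numbers satisfy
$$p_\ell=\lambda_\ell+(1-\lambda_\ell)p_{\ell+1},\qquad\lambda_\ell\le2\gamma p_\ell\ \ (\ell<L),\qquad\lambda_L=\frac1{2N}. \tag{3}$$

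An inadmissible action loses. An admissible action $a$ at a node $v$ with counter $\ell$ has two possible effects.

- With probability $1-\lambda_\ell$, draw $z\sim u_a$ and move to $\mathrm{next}(v,z)$. If $\ell=L$, lose instead.
- With probability $\lambda_\ell$, draw $z'\sim u'_a$ and hold a *test*, which ends in $\mathsf{win}$ or $\mathsf{lose}$.

The two models differ only in their tests.

- In $\mathcal M_0$, a test is won if and only if $v$ is good and $z'\in S'_\star$.
- In $\mathcal M^\star$, a test with $\ell<L$ is won if and only if $a=a^\star$. A test with $\ell=L$ follows the rule of $\mathcal M_0$.

At the last decision there is no future value to pay for erasing the signal. We leave the signal there, and the geometric decay makes it too rare to observe.

**Theorem 6.1.** *Suppose (2) holds. There is a family of MDPs with common features and at most $d$ states per layer, each satisfying $\epsilon^{\rm tv}_h(s,a)\le\rho\,\mathrm{gap}_h(s,a)$ for all $h,s,a$, with*
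$$\rho\le\frac{(Cn^2\iota)^{n/3+3/2}}{\sqrt d\,H^{1/3}},$$
*such that the following hold.*

1. *Every online learner has $\mathbb E[\mathrm{Reg}_T]\ge T/8$ on some member of the family.*
2. *Every learner that makes $HT$ queries to a generative model and outputs a policy $\hat\pi$ has $\mathbb E[\Delta(\hat\pi)]\ge1/8$ on some member of the family.*

The proof is in Appendix C.

**Remark.** Since $\Delta(\pi)\le1$, every policy in either construction has total expected error at most $\rho$, while the learner loses a constant per episode. The theorems therefore also apply when error is only assumed small on average under each policy. Such error is amplified by $\widetilde\Omega(\sqrt{dH})$ under the value measure, and by $\widetilde\Omega(\sqrt d\,H^{1/3})$ under total variation.

## 7 Open Problems

Under total variation, the exponent of $H$ in the threshold lies in $[1/3,1/2]$, and we do not know its value. The same question is open for learners with a generative model under the value measure, since repeated queries at one state would expose the flags of Section 5. It is also open whether the regret $\widetilde O(\sqrt{d^3H^2T})$ of Liu et al. (2024) can be kept all the way up to the threshold.

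## Appendix A Related Work

**Gap-dependent misspecification.** Liu et al. (2023) analyzed LinUCB in this model. Liu et al. (2024) and, concurrently, Liu et al. (2025) reached $\rho\approx1/\sqrt d$ in bandits by phased elimination. The closest work to ours is Liu et al. (2024), which gives the bandit lower bound and the definitions for MDPs that we use.

**Uniform and average misspecification.** Du et al. (2020) and Lattimore et al. (2020) showed that uniform error is amplified by $\sqrt d$, by hiding one action among nearly orthogonal features. Our secret action follows their idea. Zanette et al. (2020) proved matching bounds for MDPs with uniform error, and Du et al. (2024) proved an $\widetilde\Omega(H\epsilon)$ bound for misspecified $Q^\star$ with uniform error $\epsilon$. In these two results the factor $H$ comes from adding up per-step errors, a sum that Assumption 1 has already taken. Agarwal et al. (2023) and Li and Yang (2023) give upper bounds when the error is small on average under every policy.

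**Techniques.** Set systems with small intersections are the designs of Nisan and Wigderson (1994). Concealing a latent variable in a state space too large for repeated visits is a known device; see Sekhari et al. (2021) and Foster et al. (2022). Shrinking the signal geometrically until the last stage is unobservable comes from Weisz et al. (2021). Lemma C.2 resembles the soundness argument for the sum-check protocol (Lund et al., 1992), in which a false claim stays false with high probability.

## Appendix B Proof of Theorem 5.1

By (2), with $C$ large, we have $64\Lambda\le m\le m'$. Hence $\beta'\le\beta\le1/8$. The next three lemmas hold for every $a^\star$ and $\xi$.

**Lemma B.1.** *$\mathcal M_0$ is a linear MDP with horizon $H$ and dimension $d$. Its states and features do not depend on $(a^\star,\xi)$.*

*Proof.* The tree has fewer than $2m^n\le H$ nodes. Let $v\in F_h$ have parent $u$, so that $u<h\le v$. In preorder, the subtree of $u$ is an interval, so it contains $h$. Thus $u$ is one of at most $n$ proper ancestors of $h$, and the width is at most $nm\le d/8$.

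At every node, the outcome of the reference process depends on the action only through a label drawn from $\psi_v(a)$. The process is therefore linear with $M=m'$. Since $d/8+2+d/2\le d$, Lemma 4.1 applies.

Splitting the mass that $\mu_h$ gives to a state uniformly among its unflagged copies preserves linearity and the norm bounds. ∎

**Lemma B.2.** *Let $q$ be the probability that a policy $\pi$ plays an action other than $a^\star$ at the root. Then*
$$\Delta(\pi)\ge q/2,\qquad\mathbb E^\pi\Big[\sum_h\epsilon^{\rm val}_h(s_h,a_h)\Big]\le(2n+1)\eta_0\,q .$$

*Proof.* A policy that always plays $a^\star$ is never flagged and visits only good nodes. It wins if it reaches a leaf. Hence
$$V^\star\ge1-\sum_{i=1}^n\eta_i\ge1-\frac{\beta'}{1-\beta}\ge\frac67 .$$

Now let $a\ne a^\star$ be played at the root. The first label lies outside $S_\star$ with probability at least $1-\beta$. In that case all later nodes are bad, and the probability of winning is at most $\eta_n=\beta'$. So $Q_1^\star(s_1,a)\le\beta+\beta'\le1/4$. The gap of $a$ exceeds $1/2$, which proves the first claim.

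For the second claim, the two models differ only at the root and at flagged states. At the root they agree for $a^\star$. For $a\ne a^\star$, their total variation distance there is $u_a(S_\star)\eta_1\le\eta_0$. The probability that an episode is ever flagged is at most $\eta_0q$.

Consider a flagged state $(h,v)$ with $v\ge h+2$. Both models move to a copy of the waiting state $(h+1,v)$. All these copies have the same feature under every action. Thus $f(s',\pi'(s'))$ is constant on them for every $f\in\mathcal F_{h+1}$ and every policy $\pi'$, and $\epsilon^{\rm val}_h=0$.

The remaining flagged states have $v\in\{h,h+1\}$. An episode visits at most $2n$ of them, and each has $\epsilon_h^{\rm val}\le1$. The total expected error is at most $\eta_0q+2n\eta_0q$. ∎

**Lemma B.3.** *Run the true process with the flag hidden, choosing each action from the visible history. Until $a^\star$ is first played, the visible transitions have the law of the null process.*

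*Proof.* We prove the following invariant along with the claim. Given the visible history, the flag is on with probability $\eta_i$ at a good node of depth $i\ge1$, and it is off at a bad node.

At the root and at bad nodes, the transition is the null transition. The invariant after these transitions holds by definition.

Consider a good node $v$ of depth $1\le i<n$ and an action $a\ne a^\star$. For $z\notin S_\star$, the child $vz$ is reached with probability $(1-\eta_i)u_a(z)$, always without the flag. For $z\in S_\star$, it is reached without the flag with probability
$$(1-\eta_i)(1-\eta_{i+1})\,u_a(z),$$
and with the flag with probability
$$\eta_i\cdot\frac{(1-\eta_i)u_a(z)}{\beta}=(1-\eta_i)\,\eta_{i+1}\,u_a(z).$$
These two probabilities sum to $(1-\eta_i)u_a(z)$, and the flagged fraction is $\eta_{i+1}$. So every child has its null probability, the process loses with the remaining probability $\eta_i$, and the invariant is maintained.

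At a good leaf, since $\eta_n=\beta'$, the probability of winning is
$$(1-\eta_n)u'_a(S'_\star)+\eta_n\Big(1-\frac{(1-\eta_n)u'_a(S'_\star)}{\beta'}\Big)=\eta_n .$$
This is again the null probability. ∎

*Proof of Theorem 5.1.* By Lemmas B.1 and B.2, Assumption 1 holds with $\rho=(4n+2)\beta'\beta^n$. Using $m\ge H^{1/n}/4$ and $m'\ge d/3$, we get
$$\rho\le(4n+2)\sqrt{\frac{3\Lambda}d}\cdot\frac{(4\Lambda)^{n/2}}{\sqrt H}\le\frac{(C\iota)^{(n+1)/2}}{\sqrt{dH}}.$$

Draw $a^\star$ and $\xi$ uniformly and independently. We compare three experiments.

1. The learner interacts with $\mathcal M^\star$.
2. The nodes and hidden flags evolve as in $\mathcal M^\star$, but the learner is shown independent uniform tags.
3. The nodes evolve by the null process, and the learner is shown independent uniform tags.

In the first experiment, sample $\xi_j$ at the moment the index $j$ is first drawn. The bit $\sigma$ is then uniform and independent of the flag and the past. So the first two experiments can be coupled to agree until some index repeats. At most $HT$ indices are drawn, so a repetition has probability at most $(HT)^2/J=1/8$.

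By Lemma B.3, the last two experiments can be coupled to agree until $a^\star$ is played. In the third, the history is independent of $a^\star$ and contains at most $HT$ actions. Hence $a^\star$ is played with probability at most $HT/N=1/8$.

It follows that in the first experiment, $a^\star$ is never played with probability at least $3/4$. Lemma B.2 gives
$$\mathbb E[\mathrm{Reg}_T]\ge\frac12\sum_{t=1}^T\Pr[\text{the first action of episode }t\text{ is not }a^\star]\ge\frac{3T}8 .$$
Some fixed pair $(a^\star,\xi)$ attains this bound. ∎

## Appendix C Proof of Theorem 6.1

By (2), with $C$ large, we have $R\ge2$ and $m'\ge\Lambda$. By the choice of $R$, we have $Rm\le H^{1/n}$, and hence $m\le d/(8n)$.

**Lemma C.1.** *$\mathcal M_0$ is a linear MDP with horizon $H$, dimension $d$, and at most $d$ states per layer. Its states and features do not depend on $a^\star$.*

*Proof.* The number of nodes is $(1+(R-1)m)^n<(Rm)^n\le H$.

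To bound the width, suppose $u<h\le v=\mathrm{next}(u,z)$, where the move writes to position $j$. The strings $u$ and $v$ share their first $j-1$ symbols, so node $h$ shares them too. Moreover, the $j$-th symbol of $h$ lies between those of $u$ and $v$. The $j$-th digit of $v$ therefore equals that of $h$ or exceeds it by one. Given $h$, the node $v$ is determined by $j$, this binary choice, and $z$. So the width is at most $2nm$.

Take $M=m+m'+1$. At a node with counter $\ell$, let
$$\psi_v(a)=\big((1-\lambda_\ell)u_a,\ \lambda_\ell u'_a,\ 0\big)$$
if $a$ is admissible, and let $\psi_v(a)=e_M$ otherwise. In $\mathcal M_0$, the outcome is determined by the node and the sampled coordinate, so the process is linear. Finally,
$$2nm+2+M\le\frac{3d}8+\frac d2+3\le d,$$
and Lemma 4.1 applies. ∎

**Lemma C.2.** *Suppose an action other than $a^\star$ is played at some node. Whatever actions follow, the probability of reaching a good node later in the episode is at most $1/2$.*

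*Proof.* Let $\ell_0$ be the counter of the node. If $\ell_0=L$, there is nothing to prove. Otherwise, define $\ell_1<\ell_2<\cdots$ as follows. Given $\ell_k<L$, let $j_k$ be the position written when the counter leaves $\ell_k$. All digits after position $j_k$ then equal $R-1$. Let $\ell_{k+1}$ be the counter value obtained by raising digit $j_k$ by one and keeping all other digits.

Each such step raises the digit sum by one. The sequence therefore reaches $L$ after at most $n(R-1)$ steps.

Let $z_k$ be the label written when the counter leaves $\ell_k$, if the episode gets that far. Until the counter passes $\ell_{k+1}$, later moves change only positions after $j_k$. Hence $z_k\in Z(v)$ for every visited node $v$ with $\ell_k<\ell(v)\le\ell_{k+1}$. Reaching a good node thus requires $z_k\in S_\star$ for some $k$.

We bound the probability that $k$ is the first such index. For $k=0$, the label is drawn from $u_a$ with $a\ne a^\star$, so the probability is at most $\beta$. For $k\ge1$, we have $z_{k-1}\notin S_\star$, so $a^\star$ is inadmissible at the node with counter $\ell_k$. A label is drawn there only after an admissible action, which must differ from $a^\star$. The probability is again at most $\beta$.

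A union bound gives $n(R-1)\beta\le1/2$. ∎

**Lemma C.3.** *At a good node with counter $\ell<L$, every action $a\ne a^\star$ has gap at least $p_\ell/2$ in $\mathcal M^\star$. Moreover, $\epsilon^{\rm tv}_h(s,a)\le4\gamma\beta'\,\mathrm{gap}_h(s,a)$ for all $h,s,a$.*

*Proof.* Winning requires a test. By (3), the probability of ever holding a test, starting from counter $\ell$, is at most $p_\ell$ under any policy. From a good node, always playing $a^\star$ visits only good nodes, holds a test with probability $p_\ell$, and wins that test. So the optimal value of a good node is exactly $p_\ell$.

Suppose $a\ne a^\star$ is played at a good node with $\ell<L$. An immediate test is lost, and no test can be won at a node that is not good. Winning therefore requires reaching a later good node, whose value is at most $p_\ell$. By Lemma C.2, the action has optimal value at most $p_\ell/2$. This proves the first claim.

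The two models agree at waiting states, at nodes that are not good, at counter $L$, for inadmissible actions, and for $a=a^\star$. In the only remaining case, the node is good, $\ell<L$, and $a\ne a^\star$ is admissible. There,
$$\epsilon^{\rm tv}_h(s,a)=\lambda_\ell\,u'_a(S'_\star)\le2\gamma\beta'p_\ell\le4\gamma\beta'\,\mathrm{gap}_h(s,a).\qquad∎$$

*Proof of Theorem 6.1.* We have $L-1\ge L/2$ and $R^3\ge H^{1/n}/(32n^2\Lambda)$. By Lemma C.3, the pointwise condition holds with
$$\rho=4\gamma\beta'\le\frac{8\ln N}{L}\sqrt{\frac{3\Lambda}d}\le8\ln N\,\sqrt{3\Lambda}\;\frac{(32n^2\Lambda)^{n/3}}{\sqrt d\,H^{1/3}}\le\frac{(Cn^2\iota)^{n/3+3/2}}{\sqrt d\,H^{1/3}}.$$

Draw $a^\star$ uniformly. Let the null MDP be the one in which every test is lost. It does not depend on $a^\star$. For any state and any action $a\ne a^\star$, the transition of $\mathcal M^\star$ equals the null transition, except at counter $L$. There the total variation distance is at most $\lambda_L=1/(2N)$.

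Consider a learner that samples at most $HT$ transitions, either online or from a generative model. In the latter case, also sample one action from $\hat\pi$ at the start state. Couple its runs on $\mathcal M^\star$ and on the null MDP.

In the null run, $a^\star$ is among these at most $HT+1$ actions with probability at most $(HT+1)/N\le1/4$. The runs separate before $a^\star$ is used with probability at most $HT/(2N)=1/16$. Thus, on $\mathcal M^\star$, none of the actions equals $a^\star$ with probability at least $1/2$.

By Lemma C.3, every wrong action at the start state has gap at least $p_1/2=1/4$. Therefore $\mathbb E[\mathrm{Reg}_T]\ge T/8$ for an online learner, and $\mathbb E[\Delta(\hat\pi)]\ge1/8$ for a learner with a generative model. In each case some fixed $a^\star$ attains the bound. ∎

## Appendix D Proof of Proposition 5.2

We run the elimination scheme of Jiang et al. (2017) on the Bellman error summed over layers, and refine the accuracy geometrically.

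Let $D=dH$ and $\mathcal F=\prod_h\mathcal F_h$. For $f\in\mathcal F$, write $\bar f_h(s)=\max_af_h(s,a)$, and let $\pi_f$ be a greedy policy. Define
$$\mathcal E(f,\pi)=\mathbb E^\pi\Big[\sum_h\big(f_h(s_h,a_h)-r_h-\bar f_{h+1}(s_{h+1})\big)\Big].$$
Telescoping gives $\mathcal E(f,\pi_f)=\bar f_1(s_1)-V^{\pi_f}$.

**Bilinear form.** In each layer, choose a barycentric spanner (Awerbuch and Kleinberg, 2008). This is a set of at most $d$ state-action pairs $x_{h,i}$ such that every feature in the layer can be written as $\phi(x)=\sum_ic_{h,i}(x)\phi(x_{h,i})$ with $|c_{h,i}(x)|\le1$.

The function $g_h^f=f_h-r_h^0-P_h^0\bar f_{h+1}$ is linear in $\phi$ and bounded by $2$ in absolute value. Put
$$X(\pi)=\big(\mathbb E^\pi[c_{h,i}(s_h,a_h)]\big)_{h,i},\qquad W(f)=\big(g^f_h(x_{h,i})\big)_{h,i},$$
padded with zeros to lie in $\mathbb R^D$. Then $\|X(\pi)\|_2^2\le D$ and $\|W(f)\|_2^2\le4D$. Assumption 1 gives
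$$|\mathcal E(f,\pi)-\langle X(\pi),W(f)\rangle|\le\rho\,\Delta(\pi). \tag{4}$$

The optimal $Q$-function $f^0$ of $\mathcal M_0$ lies in $\mathcal F$ and has $W(f^0)=0$. Applying (4) to an optimal policy $\pi^\star$ of $\mathcal M^\star$ yields
$$0=\mathcal E(f^0,\pi^\star)\le\bar f^0_1(s_1)-V^\star. \tag{5}$$

**Estimation.** Gridding the values at the spanner points gives a sup-norm cover of $\mathcal F$ with radius $1/(HT)$ and size at most $(2dHT)^D$. The sum inside $\mathcal E$ lies in $[-H-1,H]$.

Apply Hoeffding's inequality with a union bound over the cover and over at most $T$ batches. For some $B=\Theta(H^2D\ln(2dHT/\delta))$, with probability at least $1-\delta$, every completed batch of $k$ episodes gives empirical averages satisfying
$$\sup_{f\in\mathcal F}|\widehat{\mathcal E}(f,\pi)-\mathcal E(f,\pi)|\le\sqrt{B/k}.$$
We work on this event.

**Algorithm.** Set
$$K=\lceil CD\ln(2DT)\rceil,\qquad\kappa=\sqrt{2048K},\qquad\alpha_j=2^{1-j},\qquad k_j=\lceil B\kappa^2/\alpha_j^2\rceil .$$
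For small enough $c$, the hypothesis gives $\rho\le1/\kappa$. Start with $\mathcal V=\mathcal F$, and repeat the following *pass* until $T$ episodes have been played.

1. Choose $f\in\mathcal V$ maximizing $\bar f_1(s_1)$.
2. For $j=1,2,\dots$, run $\pi_f$ for a batch of $k_j$ episodes. If $\widehat{\mathcal E}(f,\pi_f)>\alpha_j/4$, delete from $\mathcal V$ every $f'$ with $|\widehat{\mathcal E}(f',\pi_f)|>2\alpha_j/\kappa$, and end the pass.

**Analysis.** Suppose $f^0\in\mathcal V$ at the start of a pass. By (5), $\Delta(\pi_f)\le\mathcal E(f,\pi_f)$. We claim that $\mathcal E(f,\pi_f)\le\alpha_j$ whenever batch $j$ begins. This is clear for $j=1$. If batch $j$ does not end the pass, then $\mathcal E(f,\pi_f)\le\alpha_j/4+\alpha_j/\kappa\le\alpha_{j+1}$, which proves the claim.

By (4), after batch $j$ every $f'\in\mathcal F$ satisfies
$$|\widehat{\mathcal E}(f',\pi_f)-\langle X(\pi_f),W(f')\rangle|\le2\alpha_j/\kappa .$$
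In particular, $f^0$ is never deleted. When a pass ends at level $j$, we have $\langle X(\pi_f),W(f)\rangle\ge\alpha_j/8$, and every survivor $f'$ has $|\langle X(\pi_f),W(f')\rangle|\le4\alpha_j/\kappa$.

Suppose $K$ passes end at the same level $j$, with vectors $(X_l,W_l)$ for $l\in[K]$. Put $\nu=\alpha_j^2/(512D)$ and $\Sigma_l=\nu I+\sum_{i<l}X_iX_i^\top$. Then
$$\|W_l\|_{\Sigma_l}^2\le4D\nu+\frac{16K\alpha_j^2}{\kappa^2}=\frac{\alpha_j^2}{64}.$$
Cauchy–Schwarz gives $\|X_l\|_{\Sigma_l^{-1}}\ge1$, so the determinant at least doubles at each step. A completed batch has $\alpha_j^2\ge1/T$. Hence
$$2^K\le(1+K/\nu)^D\le(1+512DKT)^D,$$
which is false for large $C$.

There are $O(\ln(2T))$ levels, so there are $O(K\ln^2(2T))$ batches in total. A batch at level $j$ that runs for $k\le k_j$ episodes has regret at most $k\alpha_j\le\kappa\sqrt{2Bk}$. Summing over batches with Cauchy–Schwarz gives
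$$\mathrm{Reg}_T=\widetilde O\big(\kappa\sqrt{BKT}\big)=\widetilde O\big(\sqrt{d^3H^5T}\big).\qquad∎$$

## Appendix E Auxiliary Lemma

**Lemma E.1.** *For every integer $m\ge\Lambda$, there are nonempty sets $S_1,\dots,S_N\subseteq[m]$ satisfying (1).*

*Proof.* Let $k=\Lambda/16=\lceil6\ln N\rceil$ and $q=\lfloor\sqrt{m/k}\rfloor$, so that $q\ge\frac12\sqrt{m/k}$. Since $q^2k\le m$, we may identify $[qk]\times[q]$ with a subset of $[m]$. Let the sets $S_a$ be the graphs of independent, uniformly random functions from $[qk]$ to $[q]$.

For $a\ne b$, the size $|S_a\cap S_b|$ is binomial with mean $k$. By the Chernoff bound, it reaches $2k$ with probability at most $e^{-k/3}\le N^{-2}$. A union bound over pairs shows that, for some choice of the sets, all intersections are smaller than $2k$. For this choice,
$$u_a(S_b)\le\frac2q\le4\sqrt{\frac km}=\sqrt{\frac\Lambda m}.\qquad∎$$
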